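# Tight Deterministic Pass Complexity of Calibrated Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gong, Zhou, Fan and Ye solve calibrated multi-task feature learning by accelerated dual ascent, with weight error $O(1/k)$ after $k$ iterations. We determine how far this guarantee can be improved by deterministic algorithms that access the data through matrix-vector products. We count passes over the data, leave other computation free, and take the worst case over all dimensions. Suppose there are $m\ge2$ tasks whose data matrices have spectral norm at most $\sigma$. Let $\lambda_1,\lambda_2>0$ be the group lasso and squared norm parameters, and let $r=m\sigma^2/\lambda_1^2$. For $k\le cr$, where $c$ is a universal constant, the published rate is optimal up to a constant factor. In the same range, the optimal error on the worst task has order
$$\frac{\sigma}{\lambda_2}\min\Big\{1,\ \frac{\sqrt m}{k},\ \frac{r^{1/4}}{\sqrt k}\Big\}.$$
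This error can be forced on a task that has a single sample, known to the algorithm. The range is sharp up to a constant factor: we give an algorithm that finds the exact solution within $16r+1$ passes, for every $\lambda_2>0$.

**Categories and Subject Descriptors:** G.1.6 [**Numerical Analysis**]: Optimization

**Keywords:** Multi-task learning; calibration; lower bounds; matrix-vector complexity; working sets

## 1. INTRODUCTION

Calibrated multi-task feature learning selects features shared by regression tasks with different noise levels. It combines one unsquared residual norm per task with a group lasso penalty [10]. Gong et al. [7] add a squared norm regularizer, which makes the dual smooth. Using the analysis of Beck and Teboulle [4, 5], they obtain a Frobenius error of $O(\sigma\sqrt m/(\lambda_2k))$ after $k$ iterations from the origin.

This bound leaves two questions open. First, it gives the average task an error of $O(1/k)$, but allows an individual task to be worse by a factor of $\sqrt m$. Tasks interact only through the norms of their shared features, so it is unclear whether the error can concentrate in this way. Second, the bound does not involve $\lambda_1$, although stronger feature selection might be expected to make the problem easier.

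The closest lower bounds are those of Nemirovsky [11] for linear equations and of Ouyang and Xu [12] for affinely constrained and bilinear saddle-point problems. They account for the rate $1/k$ when $\lambda_1=0$. In that case the tasks are independent and no features are selected, so neither question arises. The recent exact bounds for composite minimization in [13] concern a different oracle, which supplies the proximal map of the whole non-smooth term.

In this paper, we answer both questions for deterministic algorithms, with cost measured in passes over the data. The answers depend on $r=m\sigma^2/\lambda_1^2$. Our contributions are as follows. (1) For $k\le cr$ and every $t$, we prove a lower bound on the error over the $t$ worst tasks. (2) We match it, for all $t$ at once, by adding a second stage to the algorithm of [7]. The resulting guarantee includes a term $r^{1/4}/\sqrt k$ that has no further dependence on $m$. (3) We give a working set algorithm that is exact after $16r+1$ passes. Thus the optimal rate is sublinear for $\Theta(r)$ passes, after which the optimal error is zero.

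Section 2 defines the problem and the cost model. Section 3 proves the results and discusses related methods, and Section 4 concludes.

## 2. PRELIMINARIES

Task $i\in\{1,\dots,m\}$ has data $X_i\in\mathbb R^{n_i\times d}$ and $y_i\in\mathbb R^{n_i}$. A matrix $W\in\mathbb R^{d\times m}$ has columns $w_i$, rows $w^j$ and entries $w_{ji}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_j$ for the coordinate vectors. The formulation of [7] is
$$\min_W\ \sum_{i=1}^m\|X_iw_i-y_i\|+\lambda_1\sum_{j=1}^d\|w^j\|+\frac{\lambda_2}{2}\|W\|_F^2, \tag{1}$$
with $\lambda_1,\lambda_2>0$. Its unique solution is denoted by $W^\star$.

An algorithm is given the dimensions, the responses, $\lambda_1$, $\lambda_2$ and a bound $\sigma\ge\max_i\|X_i\|$. In one *pass*, it chooses vectors $\theta_1,\dots,\theta_m$ and receives every $X_i^T\theta_i$. It then chooses $v_1,\dots,v_m$ and receives every $X_iv_i$. Queries and output may be arbitrary functions of the information received. In particular, we make no linear span assumption.

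For $1\le t\le m$, the root mean square error over the $t$ worst tasks is measured by the norm
$$\|E\|_{(t)}=\max_{|T|=t}\Big(\frac1t\sum_{i\in T}\|Ee_i\|^2\Big)^{1/2}.$$
The case $t=1$ is the worst task, and $\|E\|_{(m)}=\|E\|_F/\sqrt m$. Define
$$r=\frac{m\sigma^2}{\lambda_1^2},\qquad \psi_t(k)=\min\Big\{1,\ \frac{\sqrt{m/t}}{k},\ \frac{r^{1/4}}{\sqrt k}\Big\}.$$

Divide $X_i$ by $\sigma$, $W$ by $\sigma/\lambda_2$, and $y_i$ by $\sigma^2/\lambda_2$. This reduces Eq. (1) to the case $\sigma=\lambda_2=1$, with group lasso parameter $\lambda=\lambda_1/\sigma$ and $r=m/\lambda^2$. **The rest of this section and all algorithms and proofs use this normalization.**

Let $U(\theta)=[X_1^T\theta_1,\dots,X_m^T\theta_m]$, with rows $u^j(\theta)$, and let $\mathcal B=\{\theta:\|\theta_i\|\le1\text{ for all }i\}$. Then
$$\|U(\theta)\|_F\le\|\theta\|\ \text{ for all }\theta,\qquad \|\theta\|^2\le m\ \text{ on }\mathcal B. \tag{2}$$
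Up to the sign of $\theta$, the dual in [7] maximizes
$$\mathcal D(\theta)=\sum_i y_i^T\theta_i-\frac12\sum_j\big(\|u^j(\theta)\|-\lambda\big)_+^2 \tag{3}$$
over $\mathcal B$. Let $W(\theta)$ have rows $(1-\lambda/\|u^j(\theta)\|)_+u^j(\theta)$. The gradient of $\mathcal D$ has blocks $y_i-X_iw_i(\theta)$, so it costs one pass, and it is 1-Lipschitz [7, Theorem 1]. The proof of [7, Theorem 3] shows that
$$\max_{\mathcal B}\mathcal D-\mathcal D(\theta)\ge\tfrac12\|W(\theta)-W^\star\|_F^2\qquad(\theta\in\mathcal B). \tag{4}$$

A matrix $W$ solves Eq. (1) if and only if some $\theta$ satisfies
$$\theta_i\in\partial\|\cdot\|(y_i-X_iw_i)\ \ \forall i,\qquad u^j(\theta)-w^j\in\lambda\,\partial\|\cdot\|(w^j)\ \ \forall j. \tag{5}$$
The second condition implies
$$w^j=s_ju^j(\theta),\qquad s_j=\frac{\|w^j\|}{\|w^j\|+\lambda}. \tag{6}$$
Hence $\|w_i^\star\|\le1$. Each nonzero row of $W^\star$ has $\|u^j(\theta)\|>\lambda$, so by Eq. (2) there are at most $r$ such rows.

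Finally, we use the following guarantee for FISTA [4, Theorem 4.4]. Consider a concave function with 1-Lipschitz gradient on a closed convex set, with a maximizer $\theta^\star$. After $l\ge1$ iterations with unit step from the origin, the objective gap is at most $2\|\theta^\star\|^2/(l+1)^2$.

## 3. LOWER BOUND AND MATCHING ALGORITHMS

### 3.1 The Lower Bound

THEOREM 1. *Let $c=10^{-6}$, $m\ge2$, $1\le t\le m$ and $1\le k\le cr$. For every deterministic algorithm making at most $k$ passes, there is an instance of Eq. (1) with $\max_i\|X_i\|\le\sigma$ on which its output satisfies*
$$\|\widehat W-W^\star\|_{(t)}\ge c\,\frac{\sigma}{\lambda_2}\,\psi_t(k).$$

The instance has two kinds of tasks. Each *source* task hides the same bit in its coefficient on feature 1, and this bit decides whether the feature is selected. Each *target* task has one sample, which it fits mainly with feature 1 if that feature is selected. Otherwise it must use a feature whose value in the sample is much smaller, and hence a much larger coefficient. This amplification produces the exponent $1/2$ in $\psi_t$.

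The sources are built from the following lemma, which is proved in Appendix A by the rotation argument of [11]. The uncertainty must lie in a coordinate fixed in advance, so that it adds up across tasks.

LEMMA 1. *Let $q\ge1$ and $p=6q+3$. There are a vector $z\in\mathbb R^p$ and a rule for answering $q$ adaptive queries of the form $Mv$ or $M^Tv$ with the following property. Two matrices $M^0,M^1\in\mathbb R^{p\times p}$ agree with all the answers, and for $b\in\{0,1\}$ and $x^b=(M^b)^{-1}z$,*
$$\|M^b\|\le1,\qquad\|(M^b)^{-1}\|\le2p,\qquad x^b_1=b,\qquad\|x^b\|^2\le3/2.$$

PROOF OF THEOREM 1. We use $\tau=\lceil t/2\rceil$ targets and $N=m-\tau\ge m/3$ sources. Set
$$q=2k+1,\qquad p=6q+3\le21k,\qquad\delta=\frac1{300p},\qquad\mu=\frac{\lambda}{\sqrt N}.$$

*Step 1: Reduction to $\mu\ge\delta$.* Suppose $\mu<\delta$, and choose an integer $R$ with $\delta\le\sqrt R\mu\le2\delta$. Given matrices $X_i$, form $X_i'=[X_i,\dots,X_i]/\sqrt R$ from $R$ copies. This preserves spectral norms, and a pass over the $X_i'$ can be simulated by a pass over the $X_i$.

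By symmetry and uniqueness, the solution for $(X_i',\lambda)$ consists of $R$ stacked copies of $W/\sqrt R$, where $W$ is the solution for $(X_i,\sqrt R\lambda)$. Summing the $R$ blocks of an output and dividing by $\sqrt R$ increases no column's error. It therefore suffices to prove the bound with $\lambda$ replaced by $\sqrt R\lambda$. We make this replacement, but keep $r$ at its original value.

If no replacement is needed, then $\mu^2\le3/r$ and $p\le21cr$. In both cases,
$$\delta\le\mu\le\frac1{40\sqrt p},\qquad\frac\delta\mu\ge\min\Big\{\frac12,\ \delta\sqrt{r/3}\Big\}. \tag{7}$$

*Step 2: The source tasks.* There are $d=p+1$ features. Define
$$\bar w=(0,4\mu,\dots,4\mu,\tfrac18)^T,\qquad\bar u=\bar w+\mu\mathbf 1.$$
Eq. (7) gives $\|\bar u\|\le\frac18+5\mu\sqrt p\le\frac14$. Also $\bar u_d\ge\frac18$, and $\bar w_j\ge4\mu$ for all $j\ge2$. Source $i$ has the square data matrix and response
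$$X_i=\begin{bmatrix}\tfrac12[\,M_i\ \ 0\,]\\[2pt]2\bar u^T\end{bmatrix},\qquad y_i=X_i\bar w+\frac\delta2\begin{bmatrix}z\\0\end{bmatrix}.$$

We run a separate copy of Lemma 1 for each $M_i$. Forming $y_i$ takes one query, and each pass takes two. After the algorithm stops, we define instance $b\in\{0,1\}$ by taking $M_i=M_i^b$ for every source. The two instances give the same responses and answers, and hence the same output.

Clearly $\|X_i\|\le1$. Suppose $X_i^T(\phi,\phi_0)=\xi$, where $\phi_0$ is a scalar. The last coordinate gives $|\phi_0|\le4\|\xi\|$, and the other coordinates then give $\|M_i^T\phi\|\le6\|\xi\|$. Consequently,
$$\|X_i^{-T}\|\le12p+4\le13p,\qquad X_i^{-T}\bar u=\tfrac12e_d. \tag{8}$$

Let $\Delta_i\in\mathbb R^d$ have first $p$ coordinates $\delta M_i^{-1}z$, and choose its last coordinate so that $\bar u^T\Delta_i=0$. Since $\|\bar u\|/\bar u_d\le2$, Lemma 1 yields
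$$X_i(\bar w+\Delta_i)=y_i,\qquad\Delta_{1i}=b\delta,\qquad\|\Delta_i\|\le\sqrt{15/2}\,\delta\le3\delta. \tag{9}$$

*Step 3: The target tasks.* Set
$$\alpha^2=\min\Big\{\frac12,\ \frac{N\delta\mu}{\tau}\Big\},\qquad\beta^2=\frac{\delta}{8\mu}\,\alpha^2,$$
with $\alpha,\beta>0$. In both instances, every target has the single sample $\alpha e_1+\beta e_d$, whose norm is less than 1, and the response $\beta^2$.

Fix $b$. Let $W$ have source columns $\bar w+\Delta_i$, and let its target columns minimize Eq. (1) with the source columns held fixed. Step 4 will show that $W=W^\star$. Define $s_j$ from $W$ as in Eq. (6). Every source entry in a row $j\ge2$ is at least $4\mu-3\delta\ge\mu$, so
$$\|w^j\|\ge\lambda,\qquad\tfrac12\le s_j<1\qquad(j\ge2). \tag{10}$$

Optimality in the target columns gives scalars $\theta_i\in[-1,1]$, each a subgradient of the absolute value at its target's residual. Put $u_i=\theta_i(\alpha e_1+\beta e_d)$ for each target. In every nonzero row, the target entries satisfy $u_{ji}=(1+\lambda/\|w^j\|)w_{ji}$. Moreover,
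$$\sum_{\text{targets}}u_{1i}^2\le\tau\alpha^2\le N\delta\mu\le\lambda^2. \tag{11}$$
If $b=0$, the source entries of row 1 vanish. A nonzero row would then make the sum in Eq. (11) equal to $(\|w^1\|+\lambda)^2$, so $w^1=0$.

Thus $w_{ji}=s_ju_{ji}$ for all target entries in both instances, and the prediction of target $i$ is $\theta_i(s_1\alpha^2+s_d\beta^2)$. We distinguish the two cases.

- If $b=0$, then $s_1=0$ and the prediction is below $\beta^2$. Hence $\theta_i=1$ and $w_{di}=s_d\beta\ge\beta/2$.
- If $b=1$, then $\|w^1\|\ge\sqrt N\delta$, so $s_1\ge\delta/(2\mu)$ and $s_1\alpha^2\ge4\beta^2$. A value $\theta_i>1/4$ would make the prediction exceed $\beta^2$, which forces $\theta_i=-1$. Hence $\theta_i\le1/4$ and $w_{di}\le\beta/4$.

*Step 4: Optimality of $W$.* Let $\gamma\in\mathbb R^\tau$ have entries $u_{1i}-w_{1i}=(1-s_1)u_{1i}$, indexed by the targets. By Eq. (11), $\|\gamma\|^2\le N\delta\mu$. For each source define
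$$u_{1i}=b\delta+\sqrt{\mu^2-\|\gamma\|^2/N},\qquad u_{ji}=\Big(1+\frac{\lambda}{\|w^j\|}\Big)w_{ji}\quad(j\ge2).$$
The second condition of Eq. (5) holds for $j\ge2$ by definition. The row $u^1-w^1$ has norm $\lambda$, which suffices when $b=0$. When $b=1$, this row equals $\lambda w^1/\|w^1\|$. Indeed, the two vectors have the same norm and the same target entries, and each is constant and nonnegative on the sources.

The sources have zero residual by Eq. (9). It remains to check that $\theta_i=X_i^{-T}u_i$ has norm at most 1 for each source.

First, $\sqrt{\mu^2-\delta\mu}\ge\mu-\delta$ gives $|u_{1i}-\bar u_1|\le\delta$. Next, let $\bar W$ have source columns $\bar w$ and zero target columns. For $j\ge2$ we have $\lambda\bar w_j=\mu\|\bar w^j\|$, and therefore
$$u_{ji}-\bar u_j=\Big(1+\frac{\lambda}{\|w^j\|}\Big)\Delta_{ji}+\mu\,\frac{\|\bar w^j\|-\|w^j\|}{\|w^j\|}.$$
By Eq. (10), this is at most $2|\Delta_{ji}|+\|w^j-\bar w^j\|/\sqrt N$ in absolute value. Since $\tau\beta^2\le N\delta^2/8$,
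$$\sum_{j\ge2}\|w^j-\bar w^j\|^2\le9N\delta^2+\tau\beta^2\le16N\delta^2.$$
It follows that $\|u_i-\bar u\|\le\delta+6\delta+4\delta=11\delta$. Eq. (8) now gives $\|\theta_i\|\le\frac12+143p\delta<1$, so $W=W^\star$.

*Step 5: Separation.* By Step 3, the two solutions differ by at least $\beta/4$ in each of the $\tau$ target columns. Since $t/2\le\tau\le t$, their distance in $\|\cdot\|_{(t)}$ is at least $\beta/(4\sqrt2)$. The common output therefore has error at least $\beta/12$ on one of the instances. Eq. (7) and $N/\tau\ge m/(3t)$ give
$$\beta^2=\min\Big\{\frac{\delta}{16\mu},\frac{N\delta^2}{8\tau}\Big\}\ge\min\Big\{\frac1{32},\ \frac{\delta\sqrt r}{16\sqrt3},\ \frac{m\delta^2}{24t}\Big\}.$$
As $\delta\ge1/(6300k)$, we obtain $\beta\ge\psi_t(k)/31500$, and so $\beta/12\ge c\,\psi_t(k)$. □

REMARK 1. *For $t=m$, Theorem 1 gives a Frobenius error of at least $c\sigma\sqrt m/(\lambda_2k)$. This matches [7, Theorem 3] started at the origin. Computing $W(\theta)$ takes one more pass. Hence, when $k+1\le cr$, Eq. (4) also gives a worst-case gap of $\Omega(m\sigma^2/(\lambda_2k^2))$ for feasible dual outputs, which matches [7, Theorem 2].*

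### 3.2 The Two-Stage Algorithm

Dual ascent supplies the second term of $\psi_t$. To obtain the third, we use dual ascent to estimate the factors $s_j$ in Eq. (6). We then freeze these factors and solve the tasks separately. Decoupling tasks through fixed feature weights is a standard device [1]. The point here is that the error of each task then depends only on the largest error in a single factor.

THEOREM 2. *For every $k\ge1$, a deterministic algorithm making at most $k$ passes achieves, on every instance with $\max_i\|X_i\|\le\sigma$ and for all $t$ simultaneously,*
$$\|\widehat W-W^\star\|_{(t)}\le21\,\frac{\sigma}{\lambda_2}\,\psi_t(k).$$

PROOF. If $r<1$, then $W^\star=0$. If $r\ge1$ and $k=1$, then $\psi_t(k)=1$. In both cases the output $0$ suffices. Assume now that $r\ge1$ and $k\ge2$, and let $h=\lfloor k/2\rfloor\ge k/3$.

In the first stage, run $h-1$ FISTA iterations on Eq. (3), and use one more pass to compute $A=W(\theta)$. By Eq. (4),
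$$\|A-W^\star\|_F\le2\sqrt m/h. \tag{12}$$
For $h=1$ this follows instead from $\|w_i^\star\|\le1$.

Let $S$ and $\tilde S$ be the diagonal matrices of the factors in Eq. (6) for $W^\star$ and $A$, respectively. The map $x\mapsto x/(x+\lambda)$ is $1/\lambda$-Lipschitz on $[0,\infty)$, so
$$\eta:=\|S-\tilde S\|\le\min\{1,\ 2\sqrt r/h\}.$$

In the second stage, run $h-1$ FISTA iterations, in parallel over the tasks, on
$$\max_{\|\theta_i\|\le1}\ y_i^T\theta_i-\tfrac12\|\tilde S^{1/2}X_i^T\theta_i\|^2. \tag{13}$$
Use one more pass to compute $v_i=\tilde SX_i^T\theta_i$. Let $\tilde\theta_i$ solve Eq. (13), and put $\tilde u_i=X_i^T\tilde\theta_i$ and $\tilde w_i=\tilde S\tilde u_i$. Expanding the quadratic at $\tilde\theta_i$ shows that the objective gap at $\theta_i$ is at least
$$\tfrac12\|\tilde S^{1/2}X_i^T(\theta_i-\tilde\theta_i)\|^2\ge\tfrac12\|v_i-\tilde w_i\|^2.$$
Thus $\|v_i-\tilde w_i\|\le2/h$, which again holds directly when $h=1$.

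We next compare $\tilde w_i$ with $w_i^\star$. Let $\theta^\star$ satisfy Eq. (5), and put $g=X_i^T\theta_i^\star-\tilde u_i$, so that $\|g\|\le2$. Optimality in Eq. (13) means that $\tilde\theta_i\in\partial\|\cdot\|(y_i-X_i\tilde w_i)$. Monotonicity of the subdifferential then gives $g^T(w_i^\star-\tilde w_i)\le0$. Since
$$w_i^\star-\tilde w_i=Sg+(S-\tilde S)\tilde u_i,$$
we obtain $\|Sg\|^2\le g^TSg\le2\eta$. Therefore
$$\|v_i-w_i^\star\|\le\sqrt{2\eta}+\eta+\frac2h\le\rho:=6\min\Big\{1,\frac{r^{1/4}}{\sqrt h}\Big\}.$$

Output as $\widehat w_i$ the projection of the $i$-th column of $A$ onto the ball of radius $\rho$ about $v_i$. This ball contains $w_i^\star$. Each column's error is thus at most $2\rho$, and no larger than its error in $A$. By Eq. (12),
$$\|\widehat W-W^\star\|_{(t)}\le\min\{2\rho,\ 2\sqrt{m/t}/h\}\le21\,\psi_t(k).\qquad\square$$

### 3.3 The Exact Working Set Algorithm

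We now show that a restriction $k=O(r)$ in Theorem 1 is necessary. Choosing $v_i=e_j$ in a pass reveals feature $j$ in all tasks, and hence the linear map $u^j(\cdot)$. Only $r$ features can be selected, but they have to be found without reading many others.

For a set $J$ of features already read, define
$$\mathcal D_J(\theta)=\sum_iy_i^T\theta_i-\frac12\sum_{j\in J}\big(\|u^j(\theta)\|-\lambda\big)_+^2,\qquad\Phi_J(\theta)=\|\theta\|^2+\sum_{j\in J}\|u^j(\theta)\|^2.$$
Both functions can be evaluated without further passes, and $\mathcal D_J\ge\mathcal D$. The second term of $\Phi_J$ ensures progress from every feature read, whether or not that feature is eventually selected.

**Algorithm 1: Exact Working Set Algorithm**

Initialize $J=\emptyset$ and $\ell=0$, and repeat the following steps.

1. Let $\theta$ minimize $\Phi_J$ over $K=\{\vartheta\in\mathcal B:\mathcal D_J(\vartheta)\ge\ell\}$. Query $U(\theta)$.
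2. If some $j\notin J$ has $\|u^j(\theta)\|>\lambda/2$, read one such feature, add it to $J$, and return to Step 1.
3. Let $\theta'$ maximize $\mathcal D_J$ over $\mathcal N=\{\vartheta\in\mathcal B:\|\vartheta-\theta\|\le\lambda/2\}$.
4. If $\mathcal D_J(\theta')=\max_{\mathcal B}\mathcal D_J$, output $W(\theta')$ and stop. Otherwise set $\ell=\mathcal D_J(\theta')$.

THEOREM 3. *On every instance with $\max_i\|X_i\|\le\sigma$, Algorithm 1 outputs $W^\star$ after at most $16r+1$ passes.*

PROOF. Each iteration uses one pass. Whenever Step 3 is reached, Eq. (2) gives $\|u^j(\vartheta)\|\le\lambda$ for all $j\notin J$ and $\vartheta\in\mathcal N$. Hence
$$\mathcal D_J=\mathcal D\quad\text{on }\mathcal N. \tag{14}$$
Together with $\mathcal D(0)=0$, this shows that $\ell\le\max_{\mathcal B}\mathcal D$ throughout. The compact convex set $K$ is therefore nonempty.

If the algorithm stops, then $\mathcal D(\theta')=\max_{\mathcal B}\mathcal D_J\ge\max_{\mathcal B}\mathcal D$, so $W(\theta')=W^\star$ by Eq. (4). Its rows outside $J$ vanish, so it can be formed without another pass.

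Consider an iteration that does not stop, and mark the quantities of the next iteration by $+$. Adding a feature does not increase $\mathcal D_J$. Step 4 does not decrease $\ell$, because $\theta\in K\cap\mathcal N$. Thus $K^+\subseteq K$. Since $\Phi_J$ is 2-strongly convex and $\theta$ minimizes it over $K$,
$$\Phi_J(\theta^+)\ge\Phi_J(\theta)+\|\theta^+-\theta\|^2. \tag{15}$$

Suppose feature $j$ was added. By Eq. (2), $\|\theta^+-\theta\|+\|u^j(\theta^+)\|\ge\|u^j(\theta)\|>\lambda/2$. Therefore
$$\Phi_{J^+}(\theta^+)-\Phi_J(\theta)\ge\|\theta^+-\theta\|^2+\|u^j(\theta^+)\|^2\ge\lambda^2/8.$$

Suppose instead that $\ell$ was updated, so that $\mathcal D_J(\theta^+)\ge\max_{\mathcal N}\mathcal D_J$. If $\|\theta^+-\theta\|<\lambda/2$, then $\theta^+$ is a local maximizer of $\mathcal D_J$ on $\mathcal B$. By concavity it is a global maximizer, and the algorithm would have stopped. Hence $\|\theta^+-\theta\|\ge\lambda/2$, and Eq. (15) gives an increase of at least $\lambda^2/4$.

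Every iteration that does not stop thus raises $\Phi_J(\theta)$ by at least $\lambda^2/8$. By Eq. (2), this value always lies in $[0,2m]$. There are at most $16m/\lambda^2=16r$ such iterations. □

COROLLARY 1. *Let $m\ge2$, $r\ge1$ and $0<\epsilon<c$. Consider the least $k\ge1$ for which a deterministic $k$-pass algorithm guarantees $\|\widehat W-W^\star\|_{(t)}\le\epsilon\sigma/\lambda_2$ on all instances with $\max_i\|X_i\|\le\sigma$. Up to universal constant factors, it equals*
$$\min\Big\{\frac{\sqrt{m/t}}{\epsilon},\ \frac{\sqrt r}{\epsilon^2},\ r\Big\}.$$

PROOF. Theorems 2 and 3 give the upper bound. If $k$ passes suffice, Theorem 1 shows that $k>cr$ or $c\,\psi_t(k)\le\epsilon$. Since $\epsilon<c$, the second case requires $k\ge c\sqrt{m/t}/\epsilon$ or $k\ge c^2\sqrt r/\epsilon^2$. □

REMARK 2. *Dual ascent with unit step from the origin has no termination bound of this kind. Take $d=n_i=1$, $X_i=1$, $y_i=\zeta>0$ and $r>1$. Then $W^\star\ne0$ by Eq. (5). For any fixed $k$, the first $k$ dual iterates tend to zero as $\zeta\to0$, so their primal images all vanish when $\zeta$ is small.*

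### 3.4 Discussion

Theorem 1 covers the methods considered in [7] when they are initialized deterministically and use the data through products. These include dual FISTA, SpaRSA, primal smoothing, and the subgradient, cutting plane and level methods. It also covers ADMM when the passes of its inner solver are counted.

The worst task can converge much more slowly than the average task. For example, suppose $m\ge r^{3/2}$. For $\sqrt r\le k\le cr$, the optimal worst-task error has order $r^{1/4}/\sqrt k$, while the optimal root mean square error has order $1/k$, both in units of $\sigma/\lambda_2$. At the end of this range, the two errors have orders $r^{-1/4}$ and $r^{-1}$. A constant factor more passes brings both to zero.

Algorithm 1 is related to working set and dimension reduction methods for sparse problems [3, 8]. Clarkson's argument [6], applied to the rule that reads all violating features, gives $O(r)$ rounds of at most $r$ features each, and hence $O(r^2)$ passes. Theorem 3 lowers this to the optimal order. Step 1 borrows from level methods [9], and the growth of $\Phi_J$ parallels the analysis of online ridge regression [2]. We are not aware of an earlier $O(r)$ bound.

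Two limits of the model should be kept in mind. First, Algorithm 1 solves convex problems exactly on the columns it has read, so Theorem 3 bounds data access rather than running time. It improves on reading all the data only when $r$ is small compared with $d$ and $\max_in_i$. Second, the adversary in Theorem 1 relies on the algorithm being deterministic.

## 4. CONCLUSIONS

We have determined, up to constants, the deterministic pass complexity of calibrated multi-task feature learning with a squared norm regularizer. The rates of Gong et al. are optimal for $k\le cr$, and the problem can be solved exactly once $k\ge16r+1$. In the first range, the optimal rate for individual tasks includes a $k^{-1/2}$ regime caused by feature sharing. It remains open whether randomization improves the worst-task rate.

## APPENDIX

### A. Proof of Lemma 1

Let $h=2q+1$, so that $p=3h$. Define $B_1\in\mathbb R^{p\times p}$ by $(B_1x)_a=(x_a-x_{a-1})/2$, with $x_0=0$. Let $F=\mathrm{diag}(I_h,-I_{2h})$ and $B_0=FB_1F$. The two matrices differ only in entry $(h+1,h)$, and both have norm at most 1. Their inverses have entries of absolute value at most 2, and hence norm at most $2p$.

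Let $f$ be the indicator vector of the last $h$ coordinates, and let $z=(e_1+e_{2h+1})/(4\sqrt h)$. Direct substitution gives
$$B_1^{-1}z=\frac{\mathbf 1+f}{2\sqrt h},\qquad B_0^{-1}z=\frac{F\mathbf 1+f}{2\sqrt h}.$$
Consequently,
$$\frac{f^TB_b^{-1}z}{\sqrt h}=b,\qquad\|B_b^{-1}z\|^2\le\frac32. \tag{16}$$

For $0\le s\le2q$, define the strictly increasing subspaces
$$H_s=\mathrm{span}\{e_a:\ a\le s+1\ \text{ or }\ a\ge2h+1-s\}.$$
Both $f$ and $z$ lie in $H_0$. For $s\le2q-1$, vectors in $H_s$ vanish in coordinates $h$ and $h+1$. On such a subspace, $B_0$ agrees with $B_1$ and $B_0^T$ agrees with $B_1^T$, and all four matrices map it into $H_{s+1}$.

The answering rule maintains orthogonal matrices $P$ and $Q$. Initially $P=I$, and $Q$ is any orthogonal matrix with $Qf=\sqrt h\,e_1$. Query number $s\in\{1,\dots,q\}$ is handled as follows.

- For a query $Mv$, replace $Q$ by $QO$, where $O$ is orthogonal, fixes $H_{2s-2}$ pointwise, and satisfies $(QO)^Tv\in H_{2s-1}$. Such an $O$ exists because $H_{2s-1}$ strictly contains $H_{2s-2}$. Using the updated $Q$, answer $PB_1Q^Tv$.
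- For a query $M^Tv$, update $P$ in the same way so that $P^Tv\in H_{2s-1}$, and answer $QB_1^TP^Tv$.

In either case, using $B_0$ would give the same answer. All later updates fix $H_{2s}$ pointwise, so they leave this answer valid.

With the final $P$ and $Q$, set $M^b=PB_bQ^T$. Both matrices agree with every answer and satisfy the stated norm bounds. Every update fixes $H_0$ pointwise, so $Pz=z$ and $Qf=\sqrt h\,e_1$. Hence $x^b=QB_b^{-1}z$, and Eq. (16) gives $x_1^b=b$ and $\|x^b\|^2\le3/2$. □
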